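# The optimal convergence rate of relaxed regularization for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the SR3 relaxation $\min_{x,y}\frac12\|Ax-b\|^2+\frac\kappa2\|Lx-y\|^2+\mathcal R(y)$ can be solved when all work with $A$ is counted, inner iterations included. For every compact set $S\subset(0,\infty)$ of admissible squared singular values and every $\kappa$, we determine exactly the best convergence factor per pass over $A$. It is the value of an interpolation problem for functions with positive real part. A single-loop method attains it for every convex $\mathcal R$, and no randomized method improves on it, even for the $\ell_1$ norm. It follows that relaxation improves the optimal rate if and only if $S$ has a gap, and that every convex regularizer admits the rate of conjugate gradients on $S+[0,\kappa]$. Under a mild condition on $\kappa$, the optimal cost is also attained, up to an absolute constant, with single matrix-vector products.

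## 1. Introduction

In imaging, tomography and seismic inversion, an unknown $x$ is estimated from data $b\approx Ax$, and a regularizer supplies the missing information:
$$\min_x\ \tfrac12\|Ax-b\|^2+\mathcal R(Lx).\tag{1.1}$$
Throughout, $\mathcal R$ is closed, proper and convex, and $\|\cdot\|$ is the Euclidean norm. Applying $A$ is usually the expensive operation.

For quadratic $\mathcal R$ the cost is well understood. If the eigenvalues of the system matrix lie in a compact set $S\subset(0,\infty)$, Krylov methods converge with the asymptotic factor
$$\varrho(S)=\lim_{d\to\infty}\Big(\min_{r(0)=1,\ \deg r\le d}\ \max_S|r|\Big)^{1/d}.\tag{1.2}$$
The limit is also an infimum. For a finite union of intervals it equals $e^{-g_S(0)}$, where $g_S$ is the Green function with pole at infinity [8]. Lower bounds go back to Nemirovsky [17]. They are now known for randomized methods [5, 7, 24] and, up to a constant factor in the number of steps, for general sets $S$ [3].

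For general $\mathcal R$, the standard guarantees see only the condition number $\chi_A$ of $A$. Accelerated proximal gradient methods [2, 18] need $O(\chi_A\log(1/\epsilon))$ steps. For general smooth objectives the best factor is $1-1/\chi_A$ [9, 25], which is worse than the Chebyshev factor $(\chi_A-1)/(\chi_A+1)$. Peaceman–Rachford splitting attains the Chebyshev factor [11], but it solves a linear system in each step. Polynomial preconditioning can also be combined with proximal steps [12].

Sparse Relaxed Regularized Regression (SR3), due to Zheng et al. [26], replaces (1.1) by
$$\min_{x,y}\ \tfrac12\|Ax-b\|^2+\tfrac\kappa2\|Lx-y\|^2+\mathcal R(y).\tag{1.3}$$
Eliminating $x$ leaves a regularized least-squares problem in $y$ with a matrix $F_\kappa$. For $L=I$,
$$F_\kappa^TF_\kappa=\psi_\kappa(A^TA),\qquad \psi_\kappa(\lambda)=\Big(\frac1\lambda+\frac1\kappa\Big)^{-1},$$
so the condition number $\chi_F$ of $F_\kappa$ is smaller than $\chi_A$.

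Luiken and van Leeuwen [16] extended this analysis to general $L$. They stressed that it concerns only the outer iteration, because each outer step solves a system with $A^TA+\kappa L^TL$. They observed a trade-off between inner and outer iterations and left the choice of $\kappa$ open. Inexact and sliding methods [13, 23] give upper bounds for such nested schemes. For the related problem of affine constraints, the complexity is known up to a constant in terms of two condition numbers [21].

We determine how much of the improvement from $\chi_A$ to $\chi_F$ remains when the inner work is paid for.

### 1.1. Motivating examples

Let the eigenvalues of $A^TA$ range from $\lambda_-=10^{-10}$ to $\lambda_+=1$, and let $\kappa=10^{-4}$. Then $\chi_A=10^5$ and $\chi_F\approx10^3$. Write the optimal convergence factor as $(\chi-1)/(\chi+1)$, and call $\chi$ the *effective condition number*.

**Deconvolution.** If the eigenvalues may fill $[\lambda_-,\lambda_+]$, then $\chi=\chi_A$. The inner work cancels the gain exactly.

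**Subsampled Fourier data.** With orthonormal rows and a small Tikhonov term, $S=\{\lambda_-,\lambda_+\}$ after scaling. Then $\chi=\chi_F$, so the whole gain is realized.

**Compressed sensing.** For $S=\{\lambda_-\}\cup[\lambda_+/2,\lambda_+]$, the value of $\chi$ is within an absolute constant of $\chi_F$.

Without relaxation, $\chi=\chi_A$ in all three cases.

### 1.2. Contributions

**The exact rate.** We define a number $\rho_\kappa(S)$ by an interpolation problem. We prove that the smallest worst-case relative error after $k$ passes over $A$ satisfies
$$\rho_\kappa(S)^{k+1}\le\mathcal E_k\le C\rho_\kappa(S)^{k+1},$$
with an explicit $C$ that does not depend on $k$. A pass may multiply a block of vectors, as in [4]. Linear constraints are already the hardest regularizers, and the $\ell_1$ norm has the same rate.

**The effect of relaxation.** We show that $\chi_F\le\chi\le\chi_A$. For finite $\kappa$, we have $\chi<\chi_A$ exactly when $S$ is not an interval, and
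$$\varrho(S)\le\rho_\kappa(S)\le\varrho(S+[0,\kappa]).$$
To our knowledge, this is the first extension of (1.2) to arbitrary convex regularizers.

**Single products.** One extra term in the heavy-ball method [20] gives the Chebyshev factor for every convex regularizer. For general $S$, and $\kappa$ not too close to $\lambda_-$, we show that $\chi$ also determines the number of single matrix-vector products up to an absolute constant.

Our tools have several sources. Treating an algorithm as a feedback loop follows [14]. The reflected variables are those of Peaceman–Rachford splitting [15] and wave digital filters [10]. The duality argument follows the operator approach to interpolation [22], and exponential weights on banded matrices go back to [6]. Hiding an instance by rotations is taken from [5, 17, 19].

### 1.3. Outline

Section 2 defines $\rho_\kappa(S)$ and gives a method that attains it. Section 3 proves the matching lower bound and treats the limiting cases. Section 4 concerns implementation with single products, and Section 5 concludes.

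## 2. Analysis of the relaxed problem

### 2.1. The problem class

Fix a compact set $S\subset(0,\infty)$ with $\lambda_-=\min S<\lambda_+=\max S$. Fix $\kappa\in(0,\infty]$, where $\kappa=\infty$ means problem (1.1) and $1/\kappa=0$. We put
$$\chi_A=\sqrt{\lambda_+/\lambda_-},\qquad \chi_F=\sqrt{\psi_\kappa(\lambda_+)/\psi_\kappa(\lambda_-)}.$$
An *instance* consists of $b$, $\mathcal R$ and a matrix $A$ of any size such that $M=A^TA$ has its eigenvalues in $S$. A rank-deficient problem is covered after adding a Tikhonov term, which shifts the spectrum.

We take $L=I$, which loses nothing. After scaling we may assume $\|L\|\le1$. The function $x\mapsto\min_y\{\frac\kappa2\|Lx-y\|^2+\mathcal R(y)\}$ is then convex with a $\kappa$-Lipschitz gradient. Every such function has the same form with $L=I$ and another closed convex regularizer [1, Ch. 18], which does not involve $A$. For $\kappa=\infty$ we use $\mathcal R\circ L$.

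A *method* knows $S$, $\kappa$, $\mathcal R$, $b$ and $c=A^Tb$. It may use randomness and any measurable computation in exact arithmetic, but it accesses $A$ only through *passes*. A pass multiplies $A$ by a block of vectors and then $A^T$ by another block. The block size may depend on the number of passes, but not on the dimension. A *product* is a pass with block size one.

Let $(\bar x,\bar y)$ solve (1.3). For methods that return $x$ after $k$ passes, define
$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{\text{instances},\ \bar x\ne0}\ \frac{\mathbb E\|x-\bar x\|}{\|\bar x\|}.$$

The solution is characterized by
$$\bar u:=c-M\bar x\in\partial\mathcal R(\bar y),\qquad \bar x=\bar y+\bar u/\kappa.\tag{2.1}$$
Put $\bar v=M\bar x$ and $\bar z=\bar y+c/\kappa=\bar x+\bar v/\kappa$. With the maximal monotone operator $T(z)=\partial\mathcal R(z-c/\kappa)-c$, condition (2.1) becomes
$$\bar v=\psi_\kappa(M)\bar z,\qquad -\bar v\in T(\bar z).\tag{2.2}$$
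For $\gamma>0$, evaluating $(\gamma I+T)^{-1}$ takes one evaluation of $\operatorname{prox}_{\mathcal R/\gamma}$.

### 2.2. Filters

**Definition 2.1.** Let $\psi$ be continuous and positive on $S$, and let $0<\rho<1$. A *$\rho$-series* for $\psi$ is a power series
$$Z(w,\lambda)=\gamma+\sum_{j\ge1}p_j(\lambda)w^j,$$
with a real constant $\gamma$ and real polynomials $p_j$, such that for each $\lambda\in S$ it converges in $|w|<1/\rho$ and
$$\operatorname{Re}Z(w,\lambda)\ge0\quad(|w|<1/\rho),\qquad Z(1,\lambda)=\psi(\lambda).$$
It is a *$\rho$-filter* if also $\deg p_j\le j$ for all $j$. We define
$$\rho_\kappa(S)=\inf\{\rho:\psi_\kappa\text{ has a }\rho\text{-filter}\},\qquad \chi_\kappa(S)=\frac{1+\rho_\kappa(S)}{1-\rho_\kappa(S)}.$$

For fixed $\rho$, these are linear constraints on the coefficients. The basic example is the *Chebyshev filter*
$$Z=\gamma\Big(t\,\frac{1+\rho w}{1-\rho w}+(1-t)\,\frac{1-\rho w}{1+\rho w}\Big),\qquad t=\frac{\lambda-\lambda_-}{\lambda_+-\lambda_-},\tag{2.3}$$
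with $\gamma=\sqrt{\lambda_-\lambda_+}$ and $\rho=\rho_A:=(\chi_A-1)/(\chi_A+1)$. Both fractions have positive real part, and $Z(1,\lambda)=t\lambda_++(1-t)\lambda_-=\lambda$. So (2.3) is a $\rho_A$-filter for $\psi_\infty$.

**Lemma 2.2.** *Let $0<\rho<1$ and $\chi=(1+\rho)/(1-\rho)$.*

1. *A $\rho$-series for $\psi$ satisfies $\gamma/\chi\le\psi\le\gamma\chi$ and $|p_j|\le2\gamma\rho^j$ on $S$.*
2. *If $Z$ is a $\rho$-filter for $\psi$, then $1/Z$ is one for $1/\psi$. If $\psi_{\kappa'}$ has a $\rho$-filter and $\kappa<\kappa'$, then so has $\psi_\kappa$.*
3. *If $\psi$ has a $\rho'$-filter on every finite subset of $S$ for every $\rho'\in(\rho,1)$, then it has a $\rho$-filter on $S$.*

*Proof.* By the minimum principle, $\operatorname{Re}Z>0$. Part 1 consists of the inequalities of Harnack and Carathéodory.

The degree condition is preserved by sums, products and reciprocals of power series. This gives part 2, using $(1/Z+1/\kappa-1/\kappa')^{-1}$ for the second claim.

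For part 3, take increasing finite sets $S_l\ni\lambda_-$ with dense union in $S$, numbers $\rho_l\downarrow\rho$, and $\rho_l$-filters on $S_l$. By part 1 their constant terms $\gamma_l$ are bounded, and their $j$th coefficients are bounded by $2\gamma_l\rho_l^j$ on $S_l$. For large $l$, the maximum over $S_l$ is a norm on the restrictions to $S$ of polynomials of degree at most $j$. A diagonal subsequence therefore converges coefficientwise. The limit satisfies $|p_j|\le2\gamma\rho^j$ on $S$. The conditions of Definition 2.1 hold on $\bigcup S_l$ by dominated convergence, and on $S$ by continuity. ∎

Together with (2.3), the lemma shows that the infimum defining $\rho_\kappa(S)$ is attained, that it is nondecreasing in $\kappa$, and that
$$\chi_F\le\chi_\kappa(S)\le\chi_A.\tag{2.4}$$

### 2.3. A method without inner iterations

Given a $\rho$-filter for $\psi_\kappa$, we compute for $k=0,1,\dots$
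$$\beta_k=-\sum_{j=1}^kp_j(M)z_{k-j},\qquad z_k=(\gamma I+T)^{-1}\beta_k,\tag{2.5}$$
and set $v_k=\gamma z_k-\beta_k$ and $x_k=z_k-v_k/\kappa$. Pass number $l$ produces $M^{l-i}z_i$ for $0\le i<l$. Since $\deg p_j\le j$, the iterate $x_k$ is available after $k$ passes of block size at most $k$.

The next estimate concerns only the linear half of (2.5).

**Lemma 2.3.** *Let $Z$ be a $q$-series for $\psi$, and let $q\le\rho<1$. Let $\bar z,z_0,z_1,\dots$ be arbitrary vectors and define $\beta_j$ as in (2.5). Put*
$$\alpha_j=2\gamma z_j-\beta_j,\qquad \bar\alpha=(\gamma I+\psi(M))\bar z,\qquad \bar\beta=(\gamma I-\psi(M))\bar z.$$
*Then for all $k\ge0$,*
$$\sum_{j=0}^k\rho^{-2j}\|\beta_j-\bar\beta\|^2\le\frac{q^2}{\rho^2}\sum_{j=0}^{k-1}\rho^{-2j}\|\alpha_j-\bar\alpha\|^2+\frac{4\gamma\rho^2}{1-\rho^2}\,\bar z^T\psi(M)\bar z.$$

*Proof.* After diagonalizing $M$, we may assume that it is a scalar $\lambda\in S$. The function
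$$\Sigma=\frac{\gamma-Z}{\gamma+Z}=\sum_{i\ge1}\sigma_iw^i$$
is bounded by one in $|w|<1/q$. The Schwarz lemma gives $|\Sigma(w)|\le q|w|$.

The generating series of the three sequences satisfy $\alpha=(\gamma+Z)z$ and $\beta=(\gamma-Z)z$, so $\beta=\Sigma\alpha$. Also $\bar\beta=\Sigma(1)\bar\alpha$. Setting $\alpha_j=\beta_j=0$ for $j<0$, we obtain
$$\beta_j-\bar\beta=\sum_{i\ge1}\sigma_i(\alpha_{j-i}-\bar\alpha),\qquad j\in\mathbb Z.$$

Convolution with $(\sigma_i\rho^{-i})$ has norm at most $q/\rho$ on $\ell_2(\mathbb Z)$. Outputs with $j\le k$ depend only on inputs with $j<k$. Hence
$$\sum_{j=-\infty}^k\rho^{-2j}\|\beta_j-\bar\beta\|^2\le\frac{q^2}{\rho^2}\sum_{j=-\infty}^{k-1}\rho^{-2j}\|\alpha_j-\bar\alpha\|^2.$$
The terms with $j<0$ contribute $\frac{\rho^2}{1-\rho^2}\|\bar\beta\|^2$ on the left and at most $\frac{\rho^2}{1-\rho^2}\|\bar\alpha\|^2$ on the right. Finally, $\|\bar\alpha\|^2-\|\bar\beta\|^2=4\gamma\bar z^T\psi(M)\bar z$. ∎

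**Theorem 2.4.** *Run (2.5) with a $\rho$-filter for $\psi_\kappa$, and let $\chi=(1+\rho)/(1-\rho)$. For every instance and every $k\ge0$,*
$$\|z_k-\bar z\|\le(1+\chi)\rho^{k+1}\|\bar z\|,\qquad \|x_k-\bar x\|\le(1+\chi)^2\Big(1+\frac{\lambda_+}\kappa\Big)\rho^{k+1}\|\bar x\|.$$

*Proof.* Let a hat denote the difference from the barred quantity. Then $\hat\alpha_j=\gamma\hat z_j+\hat v_j$ and $\hat\beta_j=\gamma\hat z_j-\hat v_j$. Since $-v_j\in T(z_j)$, monotonicity and (2.2) give $\hat z_j^T\hat v_j\le0$. Therefore
$$\|\hat\alpha_j\|\le\|\hat\beta_j\|,\qquad \gamma^2\|\hat z_j\|^2+\|\hat v_j\|^2\le\|\hat\beta_j\|^2.\tag{2.6}$$

Apply Lemma 2.3 with $q=\rho$ and cancel the terms with $j<k$. Since $\psi_\kappa\le\gamma\chi$, this gives
$$\|\hat\beta_k\|\le\frac{2\gamma}{1-\rho}\,\rho^{k+1}\|\bar z\|=\gamma(1+\chi)\rho^{k+1}\|\bar z\|.$$
The first claim follows from (2.6). For the second, use
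$$\|\hat x_k\|\le\Big(\frac1\gamma+\frac1\kappa\Big)\|\hat\beta_k\|,\qquad \frac\gamma\kappa\le\frac{\chi\psi_\kappa}\kappa\le\chi,\qquad \|\bar z\|\le\Big(1+\frac{\lambda_+}\kappa\Big)\|\bar x\|.\qquad∎$$

## 3. Optimality of the rate

### 3.1. The dual problem

When no filter exists, the obstruction is a block tridiagonal matrix with spectrum in $S$.

**Theorem 3.1.** *Let $S$ be finite, and suppose that $\psi$ has no $\rho$-filter on $S$. Then there are real square matrices $J_0=J_0^T$ and $J_1$, and a real vector $\xi\ne0$, such that $J(\zeta)=J_1^T\zeta^{-1}+J_0+J_1\zeta$ satisfies*
$$\prod_{\lambda\in S}(J(\zeta)-\lambda I)=0\quad(\zeta\ne0),\qquad \xi^T\psi(J(\rho))\,\xi\le0.$$

The first identity says that $J(\zeta)$ is diagonalizable with eigenvalues in $S$. Thus $\psi(J(\zeta))=q(J(\zeta))$ for any polynomial $q$ that agrees with $\psi$ on $S$.

*Proof.* Let $s=|S|$, and fix such a $q$ of degree less than $s$. Let $\mathfrak A$ be the real span of the monomials $\zeta^j\lambda^i$ with $0\le i\le j$, and let $\mathbb T$ be the unit circle.

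*Separation.* Consider
$$\{\operatorname{Re}Y:\ Y\in\mathfrak A,\ Y(\rho,\cdot)=\psi\text{ on }S\}\subset C(\mathbb T\times S).$$
This affine space is nonempty, as $Y=(\zeta/\rho)^{s-1}q(\lambda)$ shows. It contains no strictly positive function, since $Y(\rho w,\lambda)$ would then be a $\rho$-filter. By the Hahn–Banach theorem, there is a probability measure $\nu$ on $\mathbb T\times S$ whose integral is nonpositive on the whole affine space.

Regard $L^2(\nu)$ as a real Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\nu$. A functional that is bounded above on an affine space vanishes on its directions. So for $Y\in\mathfrak A$,
$$\langle(\zeta-\rho)Y,1\rangle=0,\qquad\text{and}\qquad\langle Y,1\rangle\le0\ \text{ if }Y(\rho,\cdot)=\psi.\tag{3.1}$$

*The matrices.* Multiplication by $\zeta$ is orthogonal, and multiplication by $\lambda$ is symmetric. The closure $\mathcal H$ of $\mathfrak A$ is invariant under $\zeta$ and $\zeta\lambda$. Put $E=\mathcal H\ominus\zeta\mathcal H$. The spaces $\zeta^jE$, $j\in\mathbb Z$, are mutually orthogonal. On $\mathbb T\times S$ we have $\mathfrak A=\zeta\mathfrak A+\operatorname{span}\{(\zeta\lambda)^j:j<s\}$, so $\dim E\le s$.

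Let $e\in E$. Then $\lambda e\in\zeta^{-1}\mathcal H$, and $\langle\lambda e,\zeta^2h\rangle=\langle e,\zeta(\zeta\lambda h)\rangle=0$ for all $h\in\mathcal H$. Hence
$$\lambda e=\zeta^{-1}J_{-1}e+J_0e+\zeta J_1e$$
for linear maps $J_{-1},J_0,J_1$ of $E$. Symmetry of $\lambda$ gives $J_0=J_0^T$ and $J_{-1}=J_1^T$.

By induction on the degree, every real polynomial $p$ satisfies $p(\lambda)e=\sum_j\zeta^jP_je$, where the $P_j$ are the Laurent coefficients of $p(J(\zeta))$. If $p$ vanishes on $S$, orthogonality forces all $P_j$ to vanish. This is the first claim.

*The vector.* Put $\xi=1-\rho\zeta$, a nonzero element of $\mathcal H$. By (3.1),
$$\langle\zeta Y,\xi\rangle=\langle(\zeta-\rho)Y,1\rangle=0\qquad(Y\in\mathfrak A),$$
so $\xi\in E$. Moreover, $1=\sum_{j\ge0}\rho^j\zeta^j\xi$.

The function $Y=\zeta^{s-1}q(\lambda)\xi$ lies in $\mathfrak A$, and $Y(\rho,\cdot)$ is a positive multiple of $\psi$. Let $Q_j$, $|j|<s$, be the Laurent coefficients of $q(J(\zeta))$. Then (3.1) gives
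$$0\ge\langle Y,1\rangle=\sum_{|j|<s}\rho^{j+s-1}\langle Q_j\xi,\xi\rangle=\rho^{s-1}\langle q(J(\rho))\xi,\xi\rangle.\qquad∎$$

### 3.2. The lower bound

**Theorem 3.2.** *Let $0<\rho<\rho_\kappa(S)$, $k\ge0$ and $B\ge1$. There are a dimension $n$ and a subspace of $\mathbb R^n$, with indicator function $\mathcal R$, such that the following holds. For every randomized method with $k$ passes of block size $B$, some instance with this regularizer has*
$$\mathbb E\|x-\bar x\|\ge\rho^{k+1}\|\bar x\|>0.$$

*Proof.* By Lemma 2.2(3), there are a finite subset of $S$ and a number $\rho'\in(\rho,1)$ for which $\psi_\kappa$ has no $\rho'$-filter. Take the corresponding $J$ and $\xi$ from Theorem 3.1. The matrix $\psi_\kappa(J(1))$ is symmetric positive definite. By continuity there is $\tilde\rho\in[\rho',1)$ such that $\xi'=\psi_\kappa(J(\tilde\rho))\xi$ is orthogonal to $\xi$. Since $\lambda(1-\psi_\kappa/\kappa)=\psi_\kappa$, we also have
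$$J(\tilde\rho)(\xi-\xi'/\kappa)=\xi'.\tag{3.2}$$

*Step 1: a problem on a ring.* Let $\mathbb R^N$ consist of $\ell\ge2k+3$ copies of $E$, called cells and indexed modulo $\ell$. Define
$$(M_0x)_j=J_1^Tx_{j-1}+J_0x_j+J_1x_{j+1}.$$
This symmetric block circulant matrix has the eigenvalues of the matrices $J(\zeta)$ with $\zeta^\ell=1$. They lie in $S$.

Let $\Pi$ be the orthogonal projection of each cell onto the span of $\xi$. For $0\le j<\ell$, put $y^\circ_j=\tilde\rho^j\xi$ and $v^\circ_j=\tilde\rho^j\xi'$. Put
$$x^\circ=y^\circ-v^\circ/\kappa,\qquad c^\circ=M_0x^\circ-v^\circ,\qquad b^\circ=M_0^{-1/2}c^\circ.$$
We have $\Pi y^\circ=y^\circ$ and $\Pi v^\circ=0$. So $(x^\circ,y^\circ)$ satisfies (2.1), with $\bar u=-v^\circ$, for the indicator function of $\operatorname{ran}\Pi$.

By (3.2), $c^\circ$ is supported on cells $0$ and $\ell-1$. Let $E_j$ be the space of vectors supported within distance $j$ of these two cells, and let $P$ be the orthogonal projection onto $E_k^\perp$. Then
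$$M_0E_j\subset E_{j+1},\qquad \Pi E_j\subset E_j,\qquad \lim_{\ell\to\infty}\frac{\|Px^\circ\|}{\|x^\circ\|}=\tilde\rho^{\,k+1}.\tag{3.3}$$

*Step 2: hiding the ring.* Work in $\mathbb R^n=\mathbb R^N\otimes\mathbb R^m$, and let $\mathcal R$ be the indicator function of $U=\operatorname{ran}(\Pi\otimes I)$. Let $O_1$ be Haar distributed among the orthogonal matrices that preserve $U$. Let $O_2$ be an independent Haar orthogonal matrix. Set
$$A=O_2(M_0^{1/2}\otimes I)O_1^T,\qquad b=O_2(b^\circ\otimes e_1).$$
The solution is $\bar x=O_1(x^\circ\otimes e_1)$. By Fubini's theorem, it suffices to bound the mean error of a deterministic method on this random instance.

*Step 3: what the method can learn.* After $j$ passes we reveal $O_1$ on $X$ and $O_2$ on $Y$, where
$$X=E_j\otimes e_1+\mathbb R^N\otimes W,\qquad Y=(M_0^{1/2}E_j+\mathbb Rb^\circ)\otimes e_1+\mathbb R^N\otimes W.$$
The subspace $W\subset\mathbb R^m$ is initially zero and gr\-ows as described below. The initial information determines $b$ and $c$, and $X$ is invariant under $\Pi\otimes I$. Given all revealed information, $O_1$ and $O_2$ remain independent and uniform among the admissible matrices with the revealed restrictions.

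Suppose that the method submits a vector $v$ to $A$. The component of $O_1^Tv$ in $X$ is known. Its components in $X^\perp\cap U$ and $X^\perp\cap U^\perp$ have known lengths and independent uniform directions. We can therefore generate these directions by projecting a fresh standard Gaussian $N\times m$ matrix $G$ onto the two spaces.

Add the rows of $G$ to $W$ and reveal the enlarged restrictions. Now $O_1^Tv\in X$, so $Av\in O_2Y$ is determined. A vector submitted to $A^T$ is treated in the same way, by projecting a fresh Gaussian matrix onto $Y^\perp$. By (3.3), the answers to the block submitted to $A^T$ lie in $O_1X$ once $j$ is increased by one.

Treat the output $x$ as one more submitted vector. Then
$$O_1^Tx\in E_k\otimes e_1+\mathbb R^N\otimes W,$$
where $W$ is spanned by $N(2kB+1)$ independent standard Gaussian vectors. The orthogonal projection $P\otimes(I-P_W)$ annihilates this space. Thus $\|x-\bar x\|\ge\|Px^\circ\|\,\|(I-P_W)e_1\|$, and
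$$\mathbb E\|x-\bar x\|\ge\|Px^\circ\|\Big(1-\frac{N(2kB+1)}m\Big).\tag{3.4}$$
Since $\tilde\rho>\rho$, the claim follows from (3.3) on taking first $\ell$ and then $m$ large. ∎

Theorems 2.4 and 3.2 together give our main result.

**Theorem 3.3.** *For every $S$, every $\kappa\in(0,\infty]$ and every $k\ge0$,*
$$\rho_\kappa(S)^{k+1}\ \le\ \mathcal E_k\ \le\ \big(1+\chi_\kappa(S)\big)^2\Big(1+\frac{\lambda_+}\kappa\Big)\,\rho_\kappa(S)^{k+1}.$$
*The same bounds hold if only indicator functions of subspaces are admitted as regularizers.*

Sparse regularization has the same rate.

**Corollary 3.4.** *For $0<\rho<\rho_\kappa(S)$ there is $c_0>0$ such that, for all $k,B\ge1$, every method with $k$ passes of block size $B$ has*
$$\mathbb E\|x-\bar x\|\ge c_0(k^3B)^{-1/2}\rho^k\|\bar x\|>0$$
*on some instance with $\mathcal R=\|\cdot\|_1$.*

*Proof.* In the last proof take $\ell=2k+3$ and $m=2N(2kB+2)$, so that $n=O(k^3B)$. Scale $\xi$ so that $\max(\|y^\circ\|,\|v^\circ\|)=1$. Then $\|x^\circ\|$ does not depend on $k$, and $\|Px^\circ\|\ge(1-\tilde\rho^2)^{1/2}\tilde\rho^{\,k+1}\|x^\circ\|$.

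Choose orthonormal coordinates in which $U$ is a coordinate subspace. Let $\mathbf 1$ be the indicator vector of its coordinates, and set
$$\bar y=\mathbf 1+O_1(y^\circ\otimes e_1),\qquad \bar u=\mathbf 1-O_1(v^\circ\otimes e_1).$$
On the coordinates of $U$, we have $\bar y\ge0$ and $\bar u=1$. On the others, $\bar y=0$ and $|\bar u|\le1$. So $\bar u\in\partial\|\bar y\|_1$. Define $\bar x$ and $c$ by (2.1), and let $b=A^{-T}c$. Then $0<\|\bar x\|=O(\sqrt n)$.

Before revealing anything else, generate $O_1^T\mathbf 1$ from one Gaussian matrix and put its rows in $W$. In the rotated coordinates, all new terms of $\bar x$, $c$ and $b$ lie in $\mathbb R^N\otimes W$. Step 3 then applies unchanged and gives $\mathbb E\|x-\bar x\|\ge\frac12\|Px^\circ\|$. ∎

### 3.3. Limiting cases and the role of gaps

We first relate filters to polynomial approximation.

**Lemma 3.5.** *Let $\rho_\kappa(S)=e^{-\theta}$. For each $d\ge1$ there is a polynomial $q$ of degree less than $d$ with $|q\psi_\kappa-1|\le1/\cosh(d\theta)$ on $S$.*

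*Proof.* Apply the Herglotz representation to the reciprocal of an optimal filter. It gives positive measures $m_\lambda$ on the circle such that $\int\cos(j\phi)\,dm_\lambda$ is a polynomial in $\lambda$ of degree at most $j$, and
$$\frac1{\psi_\kappa(\lambda)}=\int K\,dm_\lambda,\qquad K(\phi)=\frac{\sinh\theta}{\cosh\theta-\cos\phi}.$$
The function $K(\phi)\big(1-\cos(d\phi)/\cosh(d\theta)\big)$ is a polynomial of degree $d-1$ in $\cos\phi$. Let $q(\lambda)$ be its integral with respect to $m_\lambda$. ∎

**Theorem 3.6.** *The effective condition number is nondecreasing in $\kappa$ and has the following properties.*

1. *For every $S$, $\chi_\infty(S)=\lim_{\kappa\to\infty}\chi_\kappa(S)=\chi_A$.*
2. *If $S$ has two points, then $\chi_\kappa(S)=\chi_F$.*
3. *For finite $\kappa$, $\varrho(S)\le\rho_\kappa(S)\le\varrho(S+[0,\kappa])$. In particular, $\rho_\kappa(S)\to\varrho(S)$ as $\kappa\to0$.*
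4. *For finite $\kappa$, $\chi_\kappa(S)<\chi_A$ if and only if $S$ is not an interval.*

*Proof.* Monotonicity was shown in Section 2.2, and part 1 follows from (2.4). On two points $\psi_\kappa$ agrees with an affine function. Substituting this function into the Chebyshev filter for $[\psi_\kappa(\lambda_-),\psi_\kappa(\lambda_+)]$ proves part 2.

For part 3, take $q$ from Lemma 3.5. The polynomial $r=\lambda(1/\psi_\kappa-q)$ has degree at most $d$, satisfies $r(0)=1$, and is $O(e^{-d\theta})$ on $S$. This gives the left inequality.

For the right inequality, consider the instances of Theorem 3.2. Their solution satisfies $H\bar x=c$ with $H=M+\kappa P_{U^\perp}$. By Weyl's inequalities, $H$ has its spectrum in $S+[0,\kappa]$. If $r(0)=1$ and $\deg r\le k+1$, then $k$ products produce a vector with error $r(H)\bar x$. Theorem 3.2 therefore forces
$$\max_{S+[0,\kappa]}|r|\ge\rho_\kappa(S)^{k+1}.$$
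The limit as $\kappa\to0$ follows because (1.2) is an infimum over polynomials, each of which is continuous.

If $S$ is an interval, then $\varrho(S)=\rho_A$, so part 3 and (2.4) give $\chi_\kappa(S)=\chi_A$.

Otherwise, $S$ lies in a union $S'$ of two disjoint nondegenerate subintervals of $[\lambda_-,\lambda_+]$. The function $g_{S'}-g_{[\lambda_-,\lambda_+]}$ is harmonic off $[\lambda_-,\lambda_+]$, including at infinity. It is nonnegative on that interval and positive in the gap, so it is positive at $0$. Thus $\varrho(S)<\rho_A$.

Choose $\rho_1<\rho_A$ and a polynomial $r$ of degree at most $d$ with $r(0)=1$ and $\max_S|r|<\rho_1^d$. The series
$$V(w,\lambda)=\frac{1-r(\lambda)}\lambda\cdot\frac{w^d}{1-w^dr(\lambda)}$$
obeys the degree condition, is bounded for $|w|\le1/\rho_1$ and $\lambda\in S$, and has $V(1,\lambda)=1/\lambda$. Let $Z_\epsilon$ be the Chebyshev filter for the function $\lambda+\epsilon$. Its factor satisfies $\rho_\epsilon<\rho_A$. The series
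$$\frac1{Z_\epsilon}+\frac1\kappa+\frac{\epsilon V^2}{1+\epsilon V}$$
equals $1/\lambda+1/\kappa$ at $w=1$. For small $\epsilon>0$ its last term has modulus below $1/\kappa$. Its reciprocal is then a $\max(\rho_1,\rho_\epsilon)$-filter for $\psi_\kappa$. ∎

## 4. Implementation

### 4.1. A proximal heavy-ball method

The filter (2.3) is rational in $w$ and affine in $\lambda$, so (2.5) becomes a short recurrence with one product per step:
$$\beta_{k+1}=\rho^2\beta_{k-1}-(1-\rho^2)Mz_k+\gamma(1+\rho^2)z_k-2\gamma\rho^2z_{k-1}.\tag{4.1}$$
Here $\beta_0=\beta_{-1}=z_{-1}=0$. For $\kappa=\infty$, the substitution $s_k=(\beta_k+c)/\gamma$ gives the following method.

**Algorithm 4.1.** Set $\gamma=\sqrt{\lambda_-\lambda_+}$, $\rho=\rho_A$, $x_{-1}=0$ and $s_{-1}=s_0=A^Tb/\gamma$. For $k=0,1,\dots$, compute
$$\begin{aligned}x_k&=\operatorname{prox}_{\mathcal R/\gamma}(s_k),\\ s_{k+1}&=x_k-\tfrac{1-\rho^2}\gamma A^T(Ax_k-b)+\rho^2(x_k-x_{k-1})+\rho^2(s_{k-1}-x_{k-1}).\end{aligned}$$

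For $\mathcal R=0$ the last term vanishes when $k\ge1$, which leaves Polyak's method. For every convex $\mathcal R$, Theorem 2.4 gives
$$\|x_k-\bar x\|\le(1+\chi_A)\rho_A^{k+1}\|\bar x\|.$$

Single products thus attain the exact optimal factor when $\kappa=\infty$. They also attain it when $S$ is an interval, by applying the algorithm to the Moreau envelope of $\mathcal R$. When $S$ has two points, they attain it by applying (4.1) to $\psi_\kappa(M)$, which is then affine in $M$.

### 4.2. General spectra

Write $\psi=\psi_\kappa$ and $\mu=\psi(\lambda_-)$, and define
$$e_d=\min_{\deg p<d,\ p(\lambda_-)=1}\ \max_S\frac{|p|\,\psi}\mu,\qquad D=\max\Big\{1,\ \sup_{d\ge1}d\big(\sqrt{e_d}-1\big)\Big\}.$$

**Theorem 4.2.** *Let $\kappa$ be finite, let $\Lambda=\log_2(2+\lambda_+/\kappa)$, and assume $\kappa\ge64\lambda_-\Lambda^2$. For $0<\epsilon<1$, a deterministic method achieves $\|x-\bar x\|\le\epsilon\|\bar x\|$ on every instance with at most $CD\ln(C'/\epsilon)$ products. Moreover,*
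$$D\le\chi_\kappa(S)\le CD.$$
*Here $C$ is absolute, and $C'$ depends only on $S$ and $\kappa$.*

As in gradient sliding [13], we split $\psi$ into parts and update the expensive parts less often. We say that a series *costs $d$* if each new $\beta_k$ in (2.5) can be computed with $d$ products.

**Lemma 4.3.** *Let $\psi=\sum_i\psi_i$ be a finite sum, where $\psi_i$ has a $q_i$-series that costs $d_i$. Then relative error $\epsilon$ is reached with at most*
$$4\ln(C'/\epsilon)\sum_i\frac{d_i}{\ln(1/q_i)}$$
*products, where $C'$ does not depend on the instance.*

*Proof.* Let $\gamma_i$ be the constant terms of the series, and put
$$\gamma=\sum_i\gamma_i,\qquad \rho^2=\max_iq_i,\qquad m_i=\lfloor\ln q_i/\ln\rho^2\rfloor.$$
For part $i$, group the steps into consecutive blocks of length $m_i$. Feed series $i$ with the block averages of the $z_k$. Let $\beta_{ik}$ be its output for the block containing $k$, which depends only on earlier blocks. Set
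$$z_k=(\gamma I+T)^{-1}\sum_i\beta_{ik},\qquad v_k=\gamma z_k-\sum_i\beta_{ik},\qquad \alpha_{ik}=2\gamma_iz_k-\beta_{ik}.$$

Apply Lemma 2.3 to the block sequences with the factor $\rho^{m_i}$. Passing from block weights to step weights loses at most $\rho^{-2m_i}$. This is offset by $(q_i/\rho^{m_i})^2\le\rho^{2m_i}$. With Jensen's inequality for the block averages, we obtain
$$\sum_{j\le k}\rho^{-2j}\|\hat\beta_{ij}\|^2\le\sum_{j<k}\rho^{-2j}\|\hat\alpha_{ij}\|^2+C_i\|\bar z\|^2.$$
Monotonicity of $T$ gives
$$\sum_i\gamma_i^{-1}\big(\|\hat\alpha_{ij}\|^2-\|\hat\beta_{ij}\|^2\big)=4\hat z_j^T\hat v_j\le0.$$
Dividing the first inequality by $\gamma_i$ and summing over $i$ therefore yields $\|\hat\beta_{ik}\|=O(\rho^k)\|\bar z\|$.

As in (2.6), the iterate $x_k=z_k-v_k/\kappa$ then has relative error $O(\rho^k)$. The number of products used is at most
$$k\sum_i\frac{d_i}{m_i}\le4k\ln(1/\rho)\sum_i\frac{d_i}{\ln(1/q_i)}.\qquad∎$$

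*Proof of Theorem 4.2.* Taking $p=q/q(\lambda_-)$ with $q$ from Lemma 3.5 gives
$$\sqrt{e_d}\le\coth(d\theta/2)\le1+\frac2{d\theta}.$$
Since $2/\theta\le\coth(\theta/2)=\chi_\kappa(S)$, we have $D\le\chi_\kappa(S)$.

*Step 1: two residual polynomials.* Let $\eta\ge4\mu$. We have $e_d\le(1+D/d)^2$. With $d=\lceil2D\sqrt{\mu/\eta}\,\rceil$, this gives a polynomial $p$ with
$$p(\lambda_-)=1,\qquad \deg p\le2D\sqrt{\mu/\eta},\qquad |p|\psi\le\eta\ \text{ on }S.$$
Write $p=\prod_j(1-(\lambda-\lambda_-)w_j)$. Projecting each $w_j$ onto $[0,\infty)$ does not increase $|p|$ on $S$, so assume $w_j\ge0$. The polynomial $r^{(\eta)}=p/p(-\kappa)$ then satisfies, on $S$,
$$|r^{(\eta)}|\le|p|\le\frac\eta\psi,\qquad |r^{(\eta)}(\lambda)|\le\prod_j\frac{1+\lambda w_j}{1+\kappa w_j}.\tag{4.2}$$

Call $\lambda\in S$ *low* if $\lambda\le\kappa/7$, and *high* otherwise. At high points, $\psi>\kappa/8$. Let $\lambda'$ be the largest low point, and put
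$$\eta'=\psi(\lambda'),\qquad d_1=D\sqrt{\mu/\kappa},\qquad d_2=D\sqrt{\mu/\eta'}.$$
The polynomial $r_1=r^{(\kappa/16)}$ has degree at most $8d_1$. By (4.2), $|r_1|\le1$ at low points and $|r_1|\le\frac12$ at high points.

We also need a polynomial $r_2$ with
$$r_2(-\kappa)=1,\qquad \deg r_2\le12d_2,\qquad |r_2|\le\tfrac12\ \text{ on }S.$$

If $\eta'\ge8\mu$, take $r_2=r^{(\eta'/2)}$. For $\lambda\ge\lambda'$ the bound follows from (4.2). In particular $|p(\lambda')|\le\frac12$, which forces $X=\sum_j\lambda'w_j\ge\frac12$. For $\lambda\le\lambda'$, the second part of (4.2) gives $|r_2|\le\frac13$, because
$$\prod_j\frac{1+7\lambda'w_j}{1+\lambda'w_j}\ge1+\frac{6X}{1+X}\ge3.$$

If $\eta'<8\mu$, take $r_2=-(\lambda/\kappa)\,r_1^{\lceil\Lambda\rceil+1}$. It is bounded by $\frac17$ at low points and by $\frac12$ at high points. The assumption on $\kappa$ gives $d_1\le D/(8\Lambda)$, so its degree is at most $1+3D\le12d_2$.

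*Step 2: splitting $\psi$.* For $t>0$ put
$$R_t=r_1^{2\lfloor t/d_1\rfloor}\,r_2^{2\lfloor t/d_2\rfloor}.$$
This polynomial has degree at most $40t$ and equals one at $-\kappa$. On $S$ it lies in $[0,1]$ and is nonincreasing in $t$. Put $f=\psi-\mu$ and $\omega(x)=x^24^{-x}\le1$. On $S$,
$$0\le fR_t\le4\kappa\,4^{-t/d_1}+4\eta'\,4^{-t/d_2}=\frac{4\mu D^2}{t^2}\big(\omega(t/d_1)+\omega(t/d_2)\big).\tag{4.3}$$

Choose an integer $i_*$ with $12D\le2^{i_*}<24D$, and define
$$h_0=f(1-R_1),\qquad h_i=f(R_{2^{i-1}}-R_{2^i})\quad(1\le i\le i_*),\qquad h_*=fR_{2^{i_*}}(1-r_2).$$
The pole of $f$ at $-\kappa$ cancels, so these are polynomials. They satisfy $\deg h_i\le40\cdot2^i$ and $\deg h_*=O(D)$. By (4.3) and $\psi\le\mu(1+D)^2$, we have on $S$
$$0\le h_i\le\mu D^24^{-i}a_i^3,\qquad 0\le h_*\le\mu/12,$$
where $a_0^3=4$ and $a_i^3=16\big(\omega(2^{i-1}/d_1)+\omega(2^{i-1}/d_2)\big)$ for $i\ge1$.

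The sum $a=\sum_ia_i$ is bounded by an absolute constant, because $\sum_{i\in\mathbb Z}\omega(2^ix)^{1/3}$ is bounded uniformly in $x>0$. With $\mu_i=\mu a_i/(2a)$,
$$\psi=\sum_{i=0}^{i_*}(\mu_i+h_i)+\Big(\frac\mu2+\frac{h_*}{1-r_2}\Big).$$

*Step 3: the cost.* The values of $\mu_i+h_i$ lie in $[\mu_i,\mu_i\chi_i^2]$, where $\chi_i=1+\sqrt{2a}\,D2^{-i}a_i$. Substitute this polynomial into the Chebyshev filter for that interval. By (4.1), the resulting series costs $40\cdot2^i$, and $\ln(1/q_i)\ge2/\chi_i$. These parts contribute at most $20\sum_i2^i\chi_i=O(D)$ to the sum in Lemma 4.3.

For the last part, use the series
$$\frac\mu2+\frac{wh_*}{1-wr_2}.$$
For $|w|<\frac32$ its second term has modulus at most $\mu/2$, so it is a $\frac23$-series. The recurrence $\beta_{k+1}=r_2(M)\beta_k-h_*(M)z_k$ shows that it costs $O(D)$.

Lemma 4.3 now gives the bound on the number of products. Comparing this bound with Theorem 3.3 as $\epsilon\to0$ shows that $1/\theta=O(D)$. Hence $\chi_\kappa(S)\le1+2/\theta=O(D)$. ∎

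**Remark 4.4.** Let $S=\{\lambda_-\}\cup[\lambda_+/2,\lambda_+]$ with $\lambda_-\le\lambda_+/4$. The polynomial $\big((\lambda_+-\lambda)/(\lambda_+-\lambda_-)\big)^{d-1}$ gives $e_d\le\max\{1,(2/3)^{d-1}\chi_F^2\}$. Hence $D=O(\chi_F)$, which proves the claim in the third example of Section 1.1.

## 5. Conclusion and outlook

Once all passes over $A$ are counted, the relaxed problem has an exact effective condition number, lying between those of $F_\kappa$ and $A$. It is the same for arbitrary convex regularizers, for the $\ell_1$ norm and for linear constraints.

This describes the computational side of choosing $\kappa$. With an optimal method, decreasing $\kappa$ never worsens the worst-case rate. The rate moves from the Chebyshev factor of the convex hull of $S$ to the Krylov factor of $S$ itself. That gain has to be weighed against the modelling error of the relaxation, which was studied in [16].

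Some questions remain open. For single products we have the exact factor only in the three cases of Section 4.1. Otherwise we know the cost up to an absolute constant, under the assumption of Theorem 4.2, and we do not know whether blocks are strictly more powerful. Our lower bounds allow arbitrarily large dimension, so they do not exclude superlinear convergence for a fixed matrix. We have not studied rounding errors or tested the methods numerically.
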